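# Learning Lipschitz Functions with Layerwise Lipschitz Networks of Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose weight matrices have spectral norm one carries a proof of its own Lipschitz bound. Such networks were recently shown to be universal. We show that on Gaussian inputs they also avoid exponential dependence on the dimension. Every 1-Lipschitz map $f:\mathbb R^d\to\mathbb R^m$ is within $\varepsilon$, in Gaussian $L_2$, of a MaxMin network with orthonormal weight matrices and size
$$d^{\operatorname{poly}(m/\varepsilon)\log d}.$$
The network can be learned in the same amount of time from $d^{\operatorname{poly}(m/\varepsilon)}$ examples, and agnostically when $m=1$. In contrast, the mixed-norm architecture for which universality was first proved needs $e^{\Omega(d)}$ neurons.

We build on the Gaussian local corrector of Lange, Marcussen and Vasilyan, and use its probes to construct a certificate. The probes factor the slack in the Lipschitz inequality of a smoothed polynomial into quasi-polynomially many nonnegative terms, and this factorization determines the weights.

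## 1 Introduction

Many uses of a Lipschitz predictor require that its Lipschitz bound can be checked. A margin certifies a robustness radius only if the bound is true, and the same holds when a critic is used to bound a Wasserstein distance. Computing the Lipschitz constant of a general network is NP-hard [VS18], so the usual remedy is to constrain every layer [CBG+17, MKKY18, ALG19].

We study the strictest common form of this constraint. The activation $\operatorname{MaxMin}$ groups coordinates into pairs and maps each pair $(a,b)$ to $(\max\{a,b\},\min\{a,b\})$. An *orthogonal network* is a composition
$$H=A_T\circ\operatorname{MaxMin}\circ A_{T-1}\circ\cdots\circ\operatorname{MaxMin}\circ A_0,$$
where each $A_t$ is affine and its matrix has orthonormal rows or orthonormal columns. Its *size* is the sum of its widths. Every layer is 1-Lipschitz in the Euclidean norm, and hence so is $H$.

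**Proper vs. certified hypotheses.** Anil, Lucas and Grosse [ALG19] asked whether networks with spectral norm constraints approximate all 1-Lipschitz functions. Goujon [Gou26] and Murari, Furuya and Schönlieb [MFS26] recently proved that they do. These theorems concern uniform approximation on compact sets, where the class contains doubly exponentially many well-separated functions, so they cannot give small networks in high dimension.

Under Gaussian inputs, Lange, Marcussen and Vasilyan [LMV26] learn Lipschitz functions *properly* in time $d^{\operatorname{poly}(1/\varepsilon)}$. Their hypothesis is Lipschitz with high probability over training, by a uniform convergence argument. It is not a composition of 1-Lipschitz layers, and they note that universality of constrained networks yields no efficient learner. Two questions lie between these results.

> *Do layerwise Lipschitz networks of subexponential size approximate every Lipschitz function on Gaussian inputs?*

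> *Can such a network be learned in time comparable to its size?*

### 1.1 Our results

The answer to each question is yes, with no loss in the Lipschitz constant. Throughout, $d\ge2$, $0<\varepsilon\le1$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

**Theorem 1.1 (Learning with orthogonal networks).** *Let $f:\mathbb R^d\to\mathbb R^m$ be 1-Lipschitz. There is a randomized algorithm that uses $d^{\operatorname{poly}(m/\varepsilon)}$ examples $(x,f(x))$ with $x\sim\gamma$ and always returns an orthogonal network $H$. With probability at least $9/10$,*
$$\|H-f\|_{L_2(\gamma)}\le\varepsilon.$$
*The running time and the size of $H$ are $d^{\operatorname{poly}(m/\varepsilon)\log d}$.*

To our knowledge, no bound subexponential in $d$ was known even for the existence of $H$ with $m=1$. The theorem also holds for ReLU networks with spectral norms at most one (Remark 7.1).

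**Corollary 1.2 (Agnostic learning).** *Suppose $x\sim\gamma$ and the real label $y$ has variance at most $V^2$, for a known $V\ge1$. Under absolute or squared loss, one can find in time $d^{\operatorname{poly}(V/\varepsilon)\log d}$ an orthogonal network that, with probability at least $4/5$, has loss within $\varepsilon$ of the best 1-Lipschitz predictor.*

If $yH(x)\ge r$, the layers certify that no perturbation of norm less than $r$ changes the sign of $H$. This simple certificate competes with the true robustness of any classifier.

**Corollary 1.3 (Certified robustness).** *Let $x\sim\gamma$ and $y\in\{\pm1\}$. Suppose some classifier equals $y$ on the whole ball of radius $r$ around $x$, with probability $1-\mathrm{opt}$. Then some orthogonal network of size $d^{\operatorname{poly}(1/\varepsilon)\log d}$ satisfies*
$$\Pr[yH(x)\ge r-\varepsilon]\ge1-\mathrm{opt}-\varepsilon.$$

The choice of norm matters. In the universal architecture of [ALG19], the rows of the first matrix have Euclidean norm at most one, and all later layers are 1-Lipschitz in $\ell_\infty$. We call these *mixed-norm networks*.

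**Proposition 1.4 (Mixed-norm networks are exponentially large).** *A mixed-norm network within $1/4$ of $x\mapsto\|x\|_2$ in $L_2(\gamma)$ has at least $e^{d/16}/2$ neurons in its first layer.*

### 1.2 Our techniques

**Smoothed polynomials and Gaussian probes.** We take two ideas from [LMV26]. After Ornstein–Uhlenbeck smoothing, a Lipschitz function has a low-degree approximation with *exponentially* small error. This error is small enough to survive the exponential loss in a Harnack inequality, so Gaussian probes around a typical point control the function on a whole ball.

**Probes as a certificate.** In [LMV26], the probes are used to evaluate a corrected function. We use them to prove the Lipschitz inequality in a weak proof system, in which each step examines only $\operatorname{poly}(m/\varepsilon)\log d$ real numbers about a point. Any proof in this system can be compiled into an orthogonal network. Finding such a proof, with the sharp constant, is our main technical contribution (Proposition 5.1).

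### 1.3 What remains open

Our bound is quasi-polynomial in $d$, while the uncertified hypothesis of [LMV26] has polynomial size. We do not know whether the factor $\log d$ in the exponent is necessary. It enters only in Lemma 5.4. Our learner uses linear programming, and we make no claim about gradient-based training.

### 1.4 Related work

**Expressivity of constrained networks.** Besides the universality theorems above, [MFS25] proves density for 1-Lipschitz residual networks, with either an unconstrained first layer or blockwise norm constraints. Approximation rates under $\ell_\infty$-type constraints appear in [TSB21, GKL26].

**Factorizations and realizations.** Nonnegative factorizations of slack matrices go back to Yannakakis [Yan91], and Hrubeš [Hru20] relates those of distance matrices to circuit size. Our compilation step (Lemma 6.1) combines two known devices: the lurking isometry argument from operator theory [Agl90], and the reuse of a catalyst from quantum algorithms [BY23, BJY24]. Its treatment of the activation resembles the quadratic constraints of [FRH+19, RWM20].

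**Pseudo-expectations.** We use the dual view of Sherali–Adams relaxations [SA90, CLRS13], with linear forms as variables. Improving a pseudo-expectation by conditioning is an idea from correlation rounding [BRS11, RT12]. Lemma 5.5 is an analogue of Wang's Harnack inequality [Wan97], proved by the entropy argument of Bobkov and Götze [BG99].

### 1.5 AI methodology

This paper was written by an AI model. The proofs have not been refereed or machine-checked.

## 2 Technical overview

### 2.1 Reducing to a statement about slack

We first learn a smoothed polynomial $P$ close to $f$, and consider its *slack*
$$S(x,w)=|x-w|^2-|P(x)-P(w)|^2+\tau^2,\tag{1}$$
where $\tau$ is small. Suppose $S(x,w)=\langle\psi(x),\beta(w)\rangle$ for nonnegative vectors of dimension $N$. Then an orthogonal network of size polynomial in $N$ approximates $P$. It is enough to have this identity on a set of large Gaussian measure, since the network is automatically Lipschitz everywhere.

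The coordinates of $\psi(x)$ are soft indicators of events involving a few of the numbers $x_i$, $P_i(x)$ and $\langle z,x\rangle$, where $z$ is a stored probe. By duality, we must prove that $S(\cdot,w)$ has nonnegative mean under every *pseudo-expectation*. Such a functional behaves like a distribution over $x$ as long as only a few of these numbers are examined together.

### 2.2 Proving the Lipschitz inequality from a few numbers

The value $P(x)$ is an average over Gaussian probes around $x$. It is therefore also a reweighted average over probes $z$ around $w$. Up to normalization, the weight depends on $x$ only through the single number $\langle z,x-w\rangle$, so the reweighting makes sense for a pseudo-expectation. Its relative entropy is determined by $|x-w|^2$, and Gaussian concentration converts this into the Lipschitz inequality with constant one.

The obstacle is that the exponential weight must be truncated to a polynomial. A pseudo-expectation may place tiny mass at distance $\sqrt d$ from $w$, where truncation fails badly. We cannot condition on $|x-w|$ being small, since that event involves all $d$ coordinates. Instead, we condition on random estimates of $|x-w|^2$. Each round shrinks the excess of a high moment over the mean by a constant factor, so $O(\log d)$ rounds suffice at fixed accuracy.

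## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$ norm of a random variable, or of a function under $\gamma$. The letters $g,g',g_i$ denote independent standard Gaussian vectors, and $C$ denotes a universal constant.

Running times count arithmetic operations, including square roots. Sampled points and coefficients are stored to $d^{\operatorname{poly}(m/\varepsilon)}$ bits, so that our linear programs have rational data. This rounding is far below every tolerance in the paper, and we suppress it.

### 3.1 Parameters

For a large universal constant $C_0$, set
$$\tau=\Big(\frac{\varepsilon^2}{C_0m}\Big)^2,\qquad B=\frac1\tau,\qquad R=\sqrt{d/\tau},\qquad\theta=\tau^5,\qquad\rho=\sqrt{1-\theta^2},$$
$$\Lambda=\frac{5B^2}{\theta^2},\qquad\alpha=e^{-4\Lambda},\qquad K=2\Big\lceil\frac{5\Lambda}{\theta^2}\Big\rceil,\qquad\delta=\frac1{10\Lambda}.$$
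We freely use inequalities among these that hold once $C_0$ is large.

Let $\chi$ be the average of $n$ independent squared standard Gaussians. Bernstein's inequality gives $\|\chi-1\|_q\le C(\sqrt{q/n}+q/n)$. We may therefore fix $n=O(K/\delta^2)$ with
$$\|\chi-1\|_{2K}\le\delta/2.\tag{2}$$
Both $K$ and $n$ are $\operatorname{poly}(m/\varepsilon)$.

### 3.2 Standard facts

The Ornstein–Uhlenbeck operator $UF(x)=\mathbb E\,F(\rho x+\theta g)$ multiplies the degree-$j$ Hermite component $F_j$ by $\rho^j$. See [OD14, BLM13] for background.

**Fact 3.1 (Lipschitz maps of a Gaussian).** *Let $F:\mathbb R^d\to\mathbb R^m$ be $\lambda$-Lipschitz. Then:*

1. $\|F-\mathbb EF\|_2\le\lambda\sqrt m$ *and* $\|F-\mathbb EF\|_4\le C\lambda\sqrt m$.
2. $\mathbb E\exp\big((1-\theta)|F-\mathbb EF|^2/(2\lambda^2)\big)\le\theta^{-m/2}$.
3. $UF$ *is $\lambda$-Lipschitz, and* $\|F-U^2F\|_2\le\lambda\theta\sqrt m$.

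*Proof.* Gaussian concentration gives $\mathbb Ee^{\langle a,F-\mathbb EF\rangle}\le e^{\lambda^2|a|^2/2}$ for every $a\in\mathbb R^m$. This implies the first item. Averaging it over $a\sim N(0,(1-\theta)\lambda^{-2}I_m)$ gives the second. For the third, $UF$ is an average of $\lambda$-Lipschitz maps. The norm bound follows from $(1-\rho^{2j})^2\le j\theta^2$ and $\sum_jj\|F_j\|_2^2=\sum_i\mathbb E|\nabla\langle F,e_i\rangle|^2\le\lambda^2m$. ∎

**Fact 3.2 (Truncated exponential).** *Let $\exp_j(t)=\sum_{i\le j}t^i/i!$. If $j$ is even, then $0<\exp_j(t)\le e^{|t|}$ for all real $t$. For every $j$, we have $\exp_j(t)\ge e^t/2$ when $0\le t\le j/2$.*

The last statement is Markov's inequality for a Poisson variable of mean $t$.

**Fact 3.3 (Donsker–Varadhan).** *For probability measures $\nu,\pi$ on a finite set and any real function $F$,*
$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^F.$$

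## 4 Learning a polynomial with many good centers

Subtract the label of one extra example from all labels. By Fact 3.1 and Chebyshev's inequality, the shifted target satisfies $\|f\|_2\le11\sqrt m$ with probability at least $0.99$. We assume this from now on, and restore the shift in the last bias of the network.

**Lemma 4.1 (Exponentially accurate approximation).** *Using $d^{\operatorname{poly}(m/\varepsilon)}$ examples and time, one can compute a polynomial map $p$ of degree at most $K$ such that $\|p-Uf\|_2\le\alpha$ with probability at least $0.99$.*

*Proof.* The part of $Uf$ above degree $K$ has norm at most $\rho^K\|f\|_2\le11\sqrt m\,e^{-5\Lambda}\le\alpha/2$. Estimate each Hermite coefficient of $f$ of degree $j\le K$ by an empirical mean, and multiply it by $\rho^j$. There are at most $(d+1)^K$ coefficients. By hypercontractivity, a single example estimates each with variance at most $3^K\|f\|_4^2\le Cm3^K$. By Markov's inequality, $Cm3^K(d+1)^K/\alpha^2$ examples make the estimation error at most $\alpha/2$ with the stated probability. ∎

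Fix such a $p$, so that $\|p\|_2\le12\sqrt m$. Put
$$P=Up,\qquad X=\{x:|x|\le R,\ |P(x)|\le B\}.$$
Let $\mathcal Z$ be a list of $M$ independent standard Gaussian vectors, called *probes*. We choose $M$ in Section 5. For a center $w$, define
$$\phi_w(z)=p(\rho w+\theta z)-P(w),\qquad\phi_w^0(z)=Uf(\rho w+\theta z)-U^2f(w).$$
The first map is a polynomial. The second is $\theta$-Lipschitz with Gaussian mean zero, and appears only in the analysis.

**Definition 4.2 (Good center).** A point $w$ is *good* if, for $z$ uniform in $\mathcal Z$,
$$\mathbb E_z|\phi_w(z)-\phi^0_w(z)|^2\le\alpha,\qquad\mathbb E_z\exp\Big(\frac{(1-\theta)|\phi_w^0(z)|^2}{2\theta^2}\Big)\le\theta^{-m}.\tag{3}$$

**Lemma 4.3 (Most centers are good).** *With probability at least $0.99$ over the probes, the set*
$$\mathcal G=\{w\in X:\ w\text{ is good and }|P(w)-f(w)|\le\tau\}$$
*has Gaussian measure at least $1-4\tau$.*

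*Proof.* Average over $w\sim\gamma$ and the probes. Since $\rho w+\theta z$ is standard Gaussian and centering cannot increase a second moment, the first quantity in (3) has mean at most $\|p-Uf\|_2^2\le\alpha^2$. The second has mean at most $\theta^{-m/2}$, by Fact 3.1. So (3) fails with probability at most $\alpha+\sqrt\theta$. With probability $0.99$ over the probes, the centers that are not good therefore have measure at most $200\sqrt\theta\le\tau$.

Also, $\|P\|_2\le12\sqrt m$ and $\|P-f\|_2\le\alpha+\theta\sqrt m$. By Markov's inequality, each of the events $|w|>R$, $|P(w)|>B$ and $|P(w)-f(w)|>\tau$ has measure at most $\tau$. ∎

## 5 From good centers to a nonnegative factorization

A *feature* is one of the following functions on $X$: a coordinate $x_i$, an output $P_i(x)$, or a linear form $\langle z,x\rangle$ with $z\in\mathcal Z$. For a mesh $0<h\le1$ and $a\in h\mathbb Z$, define the tent function $t_a(u)=\max\{0,1-|u-a|/h\}$. Tents satisfy
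$$\sum_at_a(u)=1,\qquad\sum_aa\,t_a(u)=u.\tag{4}$$
A *cell function of order $k$* is a product $\prod_{i=1}^kt_{a_i}(\ell_i(x))$, where $\ell_1,\dots,\ell_k$ are features, possibly repeated.

**Proposition 5.1 (Factorization of the slack).** *There are $M,1/h\le d^{\operatorname{poly}(m/\varepsilon)}$ and $k\le\operatorname{poly}(m/\varepsilon)\log d$ for which the following holds with probability at least $0.99$ over the probes. There are at most*
$$N=d^{\operatorname{poly}(m/\varepsilon)\log d}$$
*nonzero cell functions of order $k$. For every good $w\in X$, the slack $S(\cdot,w)$ in (1) is a nonnegative linear combination of them on $X$.*

### 5.1 Pseudo-expectations

By (4), the span of the cell functions of order $k$ contains all cell functions of lower order. It also contains all polynomials of degree at most $k$ in the features. A *pseudo-expectation of order $k$* is a linear functional $\tilde{\mathbb E}$ on this span that is nonnegative on cell functions and has $\tilde{\mathbb E}1=1$.

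The functional acts on functions on $X$, so it respects every identity between them. In particular, it does not distinguish the feature $P_i$ from the polynomial in the coordinates that defines $P_i$.

To *measure* features $\ell_1,\dots,\ell_j$, with $j\le k$, is to draw an outcome $(a_1,\dots,a_j)$ with probability $\tilde{\mathbb E}\prod_it_{a_i}(\ell_i)$. By (4), these are genuine distributions with consistent marginals. *Conditioning* on an outcome of positive probability gives the pseudo-expectation
$$F\mapsto\frac{\tilde{\mathbb E}\big[F\prod_it_{a_i}(\ell_i)\big]}{\tilde{\mathbb E}\prod_it_{a_i}(\ell_i)}$$
of order $k-j$. It gives the conditional law of any further measurements, and its average over outcomes is $\tilde{\mathbb E}$.

**Fact 5.2 (Measurements).** *Let $a_1,\dots,a_j$ be the outcomes of $\ell_1,\dots,\ell_j$. Then $\mathbb E[a_1\cdots a_j]=\tilde{\mathbb E}[\ell_1\cdots\ell_j]$. With probability one, some $x\in X$ satisfies $|a_i-\ell_i(x)|<h$ for all $i$.*

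*Proof.* The first claim follows from (4). If no such $x$ exists, the cell function of the outcome vanishes identically, so the outcome has probability zero. ∎

Thus two outcomes of the same feature differ by at most $2h$. Also, a degree-$j$ monomial in the coordinates has pseudo-expectation at most $(R+1)^j$ in absolute value.

### 5.2 Sketches obey Gaussian identities

Fix $w\in X$ and write
$$\xi=\xi(x)=\rho(x-w)/\theta.$$
A *sketch* is a random pair $(z,y)$ obtained as follows. Choose $z$ uniformly from $\mathcal Z$, measure $\langle z,x\rangle$ with outcome $a$, and set $y=\rho(a-\langle z,w\rangle)/\theta$. So $y$ stands for $\langle z,\xi\rangle$. For several sketches, we choose the probes independently and measure jointly.

For a polynomial $G$ in the sketches $(z_1,y_1),\dots,(z_j,y_j)$, define its Gaussian version
$$G^\gamma(x)=\mathbb E\,G\big(g_1,\langle g_1,\xi\rangle,\dots,g_j,\langle g_j,\xi\rangle\big).$$
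Call $G$ *tame* if $j\le D$, its degree is at most $D$, and its coefficient sum is at most $d^D$. Coefficient sums are always sums of absolute values.

Every polynomial to which we apply the next lemma involves at most $2n$ sketches and has degree at most $4K$. Its coefficient sum is $(dKR)^{O(K)}$, since $\|p\|_2\le12\sqrt m$ and $|w|\le R$. We can therefore fix $D=\operatorname{poly}(m/\varepsilon)$, independently of $M$ and $h$, so that all of them are tame and
$$\kappa:=d^{-D}\le\delta^{2K}.$$

**Lemma 5.3 (Transfer).** *There are $M,L,1/h\le d^{\operatorname{poly}(m/\varepsilon)}$, with $h\le\kappa$, such that the following holds with probability at least $0.99$ over the probes. All features are bounded by $L$. For every $w\in X$, every pseudo-expectation of order at least $2D$, and every tame $G$,*
$$|\mathbb EG-\tilde{\mathbb E}G^\gamma|\le\kappa.\tag{5}$$
*If $\tilde{\mathbb E}$ was obtained by conditioning on outcomes that include an outcome $a_i$ of $P_i$, then also*
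$$|\tilde{\mathbb E}[(P_i-a_i)G^\gamma]|\le\kappa.\tag{6}$$

*Proof.* Define $\hat G(x)$ like $G^\gamma(x)$, but with the $g_i$ uniform in $\mathcal Z$. Suppose all moments of $\mathcal Z$ of degree at most $D$ are within $\zeta$ of the Gaussian moments. Then $\hat G-G^\gamma$ is a polynomial of degree at most $D$ in $x$, with coefficient sum at most $\zeta(dDR/\theta)^{O(D)}$. By Fact 5.2, its pseudo-expectation is at most $\kappa/2$ in absolute value for a suitable $\zeta=d^{-\operatorname{poly}(m/\varepsilon)}$.

By Chebyshev's inequality and a union bound, $M=(dD)^{O(D)}/\zeta^2$ probes achieve this accuracy with probability $0.995$. With probability $0.995$, all probes have norm at most $\sqrt{200Md}$. Set $L=B+R\sqrt{200Md}$.

Now fix $z_1,\dots,z_j$. Then $G$ is a polynomial in the $j$ outcomes, with coefficient sum $(dL/\theta)^{O(D)}$. Given one of its monomials, measure one additional copy of the relevant feature for each factor. By Fact 5.2, the product of the additional outcomes has mean equal to the pseudo-expectation of that monomial in the features. This product differs from the monomial in the original outcomes by at most $2hD(L+1)^D$. Summing over monomials and averaging over probes gives
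$$|\mathbb EG-\tilde{\mathbb E}\hat G|\le h(dL/\theta)^{O(D)}.$$

For (6), expand $G^\gamma$ into monomials in $x$. For each monomial, measure its coordinates together with a new copy of $P_i$. The new outcome is within $2h$ of $a_i$, so the left side of (6) is at most $h(dDR/\theta)^{O(D)}$. A suitable $h=d^{-\operatorname{poly}(m/\varepsilon)}$ makes both of these bounds at most $\kappa/2$. ∎

For the rest of the section, fix probes satisfying this lemma.

### 5.3 Conditioning concentrates the distance

Given $n$ sketches, let $Y=\frac1n\sum_iy_i^2$, which estimates $|\xi|^2$. Define
$$\mu(\tilde{\mathbb E})=\mathbb EY,\qquad v(\tilde{\mathbb E})=\|Y\|_{2K}\ge\mu(\tilde{\mathbb E}).$$
The Gaussian version of $Y^j$ is $\mathbb E[\chi^j]\,|\xi|^{2j}$.

**Lemma 5.4 (Localization).** *Let $J=\lceil C\log(d/\theta)\rceil$. Suppose $\tilde{\mathbb E}$ has order at least $Jn+2D$ and $\mu:=\mu(\tilde{\mathbb E})\le\Lambda$. Let $\tilde{\mathbb E}'$ be the random pseudo-expectation obtained by conditioning on $Jn$ sketches. Then*
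$$\mathbb E\,\mu(\tilde{\mathbb E}')=\mu,\qquad\mathbb E\,v(\tilde{\mathbb E}')\le\mu+1.$$

*Proof.* Condition on $n$ sketches at a time, and let $\mu_t,v_t$ be the two quantities after $t$ rounds. By consistency of marginals, $\mu_t$ is a martingale. This proves the first claim.

Fix the first $t$ rounds. Let $Y'$ be the estimate from round $t+1$, and let $Y$ be the estimate from $n$ further sketches. For an independent copy $\chi'$ of $\chi$, put
$$c=\mathbb E(\chi-\chi')^{2K}\big/\,\mathbb E\chi^{2K}.$$
By (2) and Jensen's inequality, $c\le\delta^{2K}$. The polynomial $(Y-Y')^{2K}-cY^{2K}$ has Gaussian version zero. Hence (5) gives
$$\|Y-Y'\|_{2K}\le(\delta^{2K}v_t^{2K}+\kappa)^{1/(2K)}\le\delta(v_t+1).$$
Given round $t+1$, the value $Y'$ is a constant. Minkowski's inequality for the conditional law gives
$$v_{t+1}\le Y'+\mathbb E\big[(Y-Y')^{2K}\mid\text{round }t+1\big]^{1/(2K)}.$$
By Jensen's inequality, the mean of the last term is at most $\|Y-Y'\|_{2K}$. Averaging over all rounds, we obtain $\mathbb Ev_{t+1}\le\mu+\delta(\mathbb Ev_t+1)$, and so
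$$\mathbb Ev_J\le\frac{\mu+\delta}{1-\delta}+\delta^Jv_0\le\mu+\frac12+\delta^Jv_0.$$
Finally, Fact 5.2 gives $\tilde{\mathbb E}|\xi|^{4K}\le(d(2R+1)^2/\theta^2)^{2K}$. With (5), this implies $v_0\le(d/\theta)^{O(1)}$, so $\delta^Jv_0\le1/2$. ∎

### 5.4 Probes bound the change in value

**Lemma 5.5 (A Harnack bound for pseudo-expectations).** *Let $w\in X$ be good. Let $\tilde{\mathbb E}$ have order at least $2D$, and suppose it was obtained by conditioning on outcomes that include an outcome $a\in\mathbb R^m$ of $P$. Write $\Delta=a-P(w)$, $\mu=\mu(\tilde{\mathbb E})$ and $v=v(\tilde{\mathbb E})$. If $v\le\Lambda$, then*
$$|\Delta|\le\theta+\left(\frac{\theta^2(1+\theta)v+2\theta(v-\mu+m+4)}{1-\theta}\right)^{1/2}.$$

*Proof.* Write $\phi=\phi_w$ and $\phi^0=\phi^0_w$. Let $\pi$ be the law of one sketch $(z,y)$. Define
$$\omega=\exp_K(y)>0,\qquad Z=\mathbb E_\pi\omega,\qquad\nu=(\omega/Z)\,\pi.$$
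We show that $\mathbb E_\nu\phi^0$ is small and that it is within $\theta$ of $\Delta$.

**Step 1: moments.** The polynomials $y^{2j-1}$ and $y^{2j}-(2j-1)!!\,Y^j/\mathbb E\chi^j$ have Gaussian version zero. For $1\le j\le2K$, we have $1\le\mathbb E\chi^j\le(1+\delta)^j$ and $\mu^j\le\mathbb EY^j\le v^j$. So (5) gives $|\mathbb Ey^{2j-1}|\le\kappa$ and
$$(2j-1)!!\Big(\frac\mu{1+\delta}\Big)^j-\kappa\ \le\ \mathbb Ey^{2j}\ \le\ (2j-1)!!\,v^j+\kappa\ \le\ (2j\Lambda)^j.\tag{7}$$
Using Fact 3.2 and $\delta\mu\le1/10$, we get
$$Z\ge\exp_{K/2}\Big(\frac{\mu}{2(1+\delta)}\Big)-3\kappa\ge\frac13e^{\mu/2}.\tag{8}$$

We also claim that
$$\mathbb E\omega^q\le6e^{q^2v/2}\qquad(1\le q\le2).\tag{9}$$
When $|y|\le K/4$, Fact 3.2 gives
$$\omega^q\le e^{q|y|}\le2\big(\exp_K(qy)+\exp_K(-qy)\big).$$
The right side is nonnegative for all $y$, and by (7) its mean is at most $4e^{q^2v/2}+30\kappa$. When $|y|>K/4$, termwise comparison gives $\omega\le(4|y|/K)^Ke^{K/4}\le(6|y|/K)^K$. This bound exceeds one, so $\omega^q\le(6|y|/K)^{2K}$, whose mean is at most $(72\Lambda/K)^K\le1$. Adding the two cases proves (9).

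**Step 2: entropy.** Jensen's inequality, (8) and (9) give
$$\mathrm{KL}(\nu\|\pi)\le\frac1\theta\log\frac{\mathbb E\omega^{1+\theta}}{Z^{1+\theta}}\le\frac1\theta\Big(\log54+\frac{(1+\theta)^2v-(1+\theta)\mu}2\Big)\le\frac{(1+\theta)v}2+\frac{v-\mu+4}\theta.$$
Under $\pi$, the probe $z$ is uniform in $\mathcal Z$. By Fact 3.3 and (3),
$$\frac{1-\theta}{2\theta^2}\,\mathbb E_\nu|\phi^0|^2\le\mathrm{KL}(\nu\|\pi)+\frac m\theta.$$
Thus $|\mathbb E_\nu\phi^0|$ is at most the square root in the statement.

**Step 3: replacing the Lipschitz map by the polynomial.** Cauchy–Schwarz, (3), (8) and (9) give
$$|\mathbb E_\nu(\phi-\phi^0)|\le\sqrt\alpha\,\|\omega\|_2/Z\le8e^{-2\Lambda}e^\Lambda\le\theta/2.$$
This is where the approximation error must be exponentially small.

**Step 4: identifying the reweighted mean.** Since $\rho x+\theta g=\rho w+\theta(g+\xi)$, a Gaussian change of measure gives
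$$P(x)-P(w)=\mathbb E\big[\phi(g)e^{\langle g,\xi\rangle-|\xi|^2/2}\big]=\mathbb E\big[\phi(g)e^{\langle g+\mathrm ig',\xi\rangle}\big].$$
The left side is a polynomial of degree at most $K$ in $\xi$. Comparing power series, we may replace the last exponential by $\exp_K$.

Take three sketches $(z,y),(z',y'),(z'',y'')$, and set
$$G_1=\phi(z)\operatorname{Re}\big[\exp_K(y+\mathrm iy')\exp_K(y'')\big],\qquad G_2=\phi(z)\operatorname{Re}\big[\exp_K(y+\mathrm iy'+y'')\big].$$
By the preceding identity, $G_1^\gamma=(P-P(w))\,\omega^\gamma$. The complex Gaussian $\langle g''+\mathrm ig',\xi\rangle$ is rotation invariant, so its positive powers have mean zero. Hence $G_2^\gamma=(\phi\,\omega)^\gamma$.

Fact 5.2 gives $|\Delta|\le2B+1$. Applying (5) and (6) in each coordinate,
$$|\mathbb EG_1-Z\Delta|+|\mathbb EG_2-Z\,\mathbb E_\nu\phi|\le CB\sqrt m\,\kappa.$$
The bracketed expressions in $G_1$ and $G_2$ agree up to degree $K$. Therefore
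$$|G_1-G_2|\le|\phi(z)|\sum_{j=K+1}^{2K}\frac{(|y|+|y'|+|y''|)^j}{j!}.$$
By (7) and $j!\ge(j/e)^j$, the sum has $L_2$ norm at most $\sum_{j>K}(3e\sqrt{2\Lambda/j})^j\le2^{-K}$. By (3) and Jensen's inequality, $\mathbb E_z|\phi^0|^2\le4m\theta\le1$, so $\|\phi(z)\|_2\le2$. Since $Z\ge1/3$,
$$|\Delta-\mathbb E_\nu\phi|\le6\cdot2^{-K}+CB\sqrt m\,\kappa\le\theta/2.$$
Steps 2, 3 and 4 together prove the lemma. ∎

### 5.5 Completing the factorization

*Proof of Proposition 5.1.* Take $M,L,h$ from Lemma 5.3, and let $k=m+Jn+2D$. The number of nonzero cell functions is at most $((d+m+M)(2L/h+3))^k$, which has the stated form.

Fix a good $w\in X$. The cell functions generate a closed cone, and $S(\cdot,w)$ lies in their span. If it is outside the cone, some linear functional is nonnegative on the cone and negative on $S(\cdot,w)$. This functional is positive on the constant $1$, since otherwise (4) forces it to vanish on every cell function. It therefore suffices to prove $\tilde{\mathbb E}S(\cdot,w)\ge0$ for every pseudo-expectation of order $k$.

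Measure $P_1,\dots,P_m$. Since $\tilde{\mathbb E}$ is the average of its conditionings, we may assume that it is conditioned on an outcome $a$ and has order $Jn+2D$. Put $\Delta=a-P(w)$ and $s=\tilde{\mathbb E}|x-w|^2$. Measuring $P$ twice more and using Fact 5.2 gives
$$\tilde{\mathbb E}|P-P(w)|^2\le(|\Delta|+2h\sqrt m)^2\le|\Delta|^2+\theta\le4B^2+1.\tag{10}$$
We are done if $s\ge4B^2+1$, so assume otherwise. By (5), the nonnegative number $\mu=\mu(\tilde{\mathbb E})$ is within $\kappa$ of $\rho^2s/\theta^2$. Hence
$$\theta^2\mu\le s+2\kappa,\qquad\mu+1+2/\theta\le\Lambda.$$

By Lemma 5.4 and averaging, some conditioning $\tilde{\mathbb E}'$ has parameters $\mu',v'$ with
$$(1+\theta)v'+\frac2\theta(v'-\mu')\le(1+\theta)(\mu+1)+\frac2\theta.$$
Since $v'\ge\mu'$, this forces $v'\le\Lambda$. Conditioning does not change $\Delta$, so Lemma 5.5 applied to $\tilde{\mathbb E}'$ gives
$$|\Delta|\le\theta+\Big(\frac{(1+\theta)\theta^2\mu+14m\theta}{1-\theta}\Big)^{1/2}.$$
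Squaring, we get $|\Delta|^2\le s+C(B^2+m)\theta\le s+\tau^2/2$. With (10), this gives
$$\tilde{\mathbb E}S(\cdot,w)\ge s-|\Delta|^2-\theta+\tau^2\ge0.\qquad∎$$

## 6 From a factorization to a network

**Lemma 6.1 (Compilation).** *Let $\Omega\subset\mathbb R^d$ be finite, let $F:\Omega\to\mathbb R^m$, and let $\eta\ge0$. Suppose $\psi,\beta:\Omega\to\mathbb R_{\ge0}^N$ satisfy*
$$|x-w|^2-|F(x)-F(w)|^2+\eta=\langle\psi(x),\beta(w)\rangle\qquad(x,w\in\Omega).$$
*Put $u_\pm=\psi\pm\beta/8$ and $d_0=\max\{d,m\}$. For every $T\ge1$, there is an orthogonal network $H$ with $T$ hidden layers of width $2(Td_0+N)$ such that*
$$|H(x)-F(x)|^2\le\frac{|u_+(x)|^2}T+\frac\eta2\qquad(x\in\Omega).$$
*It is determined by one rigid motion of $\mathbb R^{d_0+N}$, and is computable in time polynomial in $|\Omega|,d_0,N,T$.*

*Proof.* **The rigid motion.** Pad inputs and outputs with zeros to dimension $d_0$. For $x,w\in\Omega$,
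$$|u_+(x)-u_+(w)|^2-|u_-(x)-u_-(w)|^2=\tfrac12\langle\psi(x)-\psi(w),\beta(x)-\beta(w)\rangle=|F(x)-F(w)|^2-|x-w|^2.$$
So the correspondence $(x,u_+(x))\mapsto(F(x),u_-(x))$ preserves distances. It extends to a rigid motion $A(q)=Wq+b$ with $W$ orthogonal, which Gram–Schmidt computes.

**The iteration.** Write $\operatorname{abs}$ for the coordinatewise absolute value. On any input $x$, set $c_0=0$ and
$$(o_t,q_t)=A(x,c_{t-1}),\qquad c_t=\operatorname{abs}(q_t).\tag{11}$$
Let $H(x)$ be the first $m$ coordinates of $\frac1T\sum_{t=1}^To_t$.

Fix $x\in\Omega$ and drop it from the notation. We have $u_+\ge\operatorname{abs}(u_-)$ coordinatewise, and $|u_+|^2-|u_-|^2=\frac12\langle\psi,\beta\rangle=\eta/2$. Hence
$$|c_t-u_+|^2=|q_t|^2-2\langle\operatorname{abs}(q_t),u_+\rangle+|u_+|^2\le|q_t-u_-|^2+\eta/2.$$
Since $A$ preserves distances,
$$|o_t-F|^2+|q_t-u_-|^2=|c_{t-1}-u_+|^2.$$
These relations telescope to $\sum_t|o_t-F|^2\le|u_+|^2+T\eta/2$. Convexity gives the error bound.

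**The layers.** The state consists of $T$ blocks of dimension $d_0$ and a register of dimension $N$. The first map is $x\mapsto(x,\dots,x,0)/\sqrt T$, which has orthonormal columns. Step $t$ applies $q\mapsto Wq+b/\sqrt T$ to block $t$ and the register, and then applies $\operatorname{abs}$ to the register. The state after this step is
$$(o_1,\dots,o_t,x,\dots,x,c_t)/\sqrt T.$$
The last map adds the blocks, divides by $\sqrt T$, and keeps $m$ coordinates. It has orthonormal rows and returns $H(x)$.

To implement $\operatorname{abs}$, we use its equivalence with MaxMin [ALG19]. For the orthogonal map $O(a,b)=(a+b,a-b)/\sqrt2$, we have $O\circ\operatorname{MaxMin}\circ O(a,b)=(a,|b|)$. Pair every coordinate with a new coordinate that stays zero. Put register coordinates second in their pairs, and all others first. Absorbing the copies of $O$ into the adjacent matrices preserves orthonormality. ∎

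## 7 Main algorithm

The algorithm cannot tell which centers are good. It instead tests the conclusion of Proposition 5.1 directly on a sample.

> **Algorithm 1.** LearnNetwork$(\varepsilon)$
>
> 1. Center the labels, compute $p$ as in Lemma 4.1, and set $P=Up$.
> 2. Draw $M$ probes and list the cell functions $\psi_1,\dots,\psi_N$ of order $k$ whose grid points have absolute value at most $L+h$.
> 3. Draw $n_1$ unlabeled Gaussian points, and let $X_1$ be those in $X$. Rescale each $\psi_j$ to have maximum one on $X_1$, unless it vanishes there.
> 4. For each $w\in X_1$, use linear programming to seek $\beta(w)\ge0$ with $S(x,w)=\langle\psi(x),\beta(w)\rangle$ for all $x\in X_1$. Require $\beta_j(w)=0$ when $\psi_j$ vanishes on $X_1$. Let $\Omega$ be the set of $w$ for which a solution exists.
> 5. Apply Lemma 6.1 to $P$ on $\Omega$, with $\eta=\tau^2$ and $T=\lceil R^4N/\tau^2\rceil$. Restore the label shift and return the network.

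If $\Omega$ is empty, Step 5 uses the identity as its rigid motion. The output is therefore always an orthogonal network.

*Proof of Theorem 1.1.* Assume that the centering step, Lemmas 4.1 and 4.3, and Proposition 5.1 all succeed. This has probability at least $0.96$.

**Accuracy on the sample.** By Proposition 5.1, $\Omega$ contains every sample point in $\mathcal G$. Evaluating the factorization at a point where $\psi_j=1$ shows that $\beta_j(w)\le4R^2+1$. Thus $|u_\pm|\le R^2\sqrt N$, and Lemma 6.1 gives $|H-P|\le2\tau$ on $\Omega$. In particular, $|H-f|\le3\tau$ at every sample point in $\mathcal G$.

**Generalization.** The translation part of the rigid motion satisfies $|b|\le b_0:=R+B+2R^2\sqrt N$. Let $\mathcal H$ be the class of all networks (11) with $|b|\le b_0$, and put $Q=N+T+d_0+b_0$. Neither depends on the sample in Step 3 or on its size.

For $|x|\le R$, induction gives $|c_t|\le t(R+b_0)$. Changing $W$ and $b$ by at most $\zeta$ in norm therefore changes the output by at most $T\zeta(1+R+T(R+b_0))$. Hence $\mathcal H$ has a $\tau$-net, in the uniform norm on this ball, whose cardinality has logarithm $Q^{O(1)}$.

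For each $H'$ in the net, consider the event
$$\{x:|x|\le R,\ |H'(x)-f(x)|\le4\tau\}.$$
Take $n_1=Q^{O(1)}$. By Hoeffding's inequality and a union bound, with probability $0.99$ all these events, and also $\mathcal G$, have empirical frequency within $\tau$ of their Gaussian measure.

Then $\mathcal G$ has frequency at least $1-5\tau$. So does the event of the net element closest to $H$. It follows that
$$\gamma\{x:|H(x)-f(x)|\le5\tau\}\ge1-6\tau.\tag{12}$$

**Mean squared error.** The map $H-f$ is 2-Lipschitz. By (12), Fact 3.1 and Chebyshev's inequality, its mean has norm at most $C\sqrt m$. Hence $\|H-f\|_4\le C\sqrt m$. Applying Cauchy–Schwarz on the exceptional set,
$$\|H-f\|_2^2\le25\tau^2+Cm\sqrt{6\tau}\le\varepsilon^2.$$

**Resources.** Only Step 1 uses labels. The remaining steps solve at most $n_1$ linear programs of size $Q^{O(1)}$ and build a network of size $Q^{O(1)}$. Since $Q=d^{\operatorname{poly}(m/\varepsilon)\log d}$, the theorem follows. ∎

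**Remark 7.1 (ReLU networks).** Goujon [Gou26] showed that ReLU suffices for universality under spectral norm constraints. It also suffices here, with polynomial overhead.

Start from $(t,0)\in\mathbb R^2$. For $j=1,\dots,I$, with $I\ge3$, project onto the half-plane of polar angles $[-\pi j/I,\ \pi-\pi j/I]$. If $t\ge0$, the point never moves. If $t<0$, it ends at $(|t|\cos^I(\pi/I),0)$. So this computes $|t|$ to within $5|t|/I$.

In rotated coordinates, each projection applies ReLU to one coordinate. On bounded inputs, the other coordinates pass through a ReLU unchanged if a large bias is added before it and removed afterward. Taking $I=Q^{O(1)}$ gives a ReLU network with all spectral norms at most one that is within $\tau$ of $H$ on the ball of radius $R$. The mean squared error bound then follows as above.

## Appendix A. Agnostic learning and certified robustness

We use the following theorem of [LMV26]. Suppose $x\sim\gamma$ and $\operatorname{Var}(y)\le V^2$ for a known $V\ge1$. For either absolute or squared loss, an algorithm returns a function that, with probability $0.99$, is globally 1-Lipschitz and has loss within $\varepsilon$ of the best 1-Lipschitz function. Training and evaluation take time $(d+1)^{\operatorname{poly}(V/\varepsilon)}$.

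*Proof of Corollary 1.2.* Run this algorithm with accuracy $\varepsilon/2$ to obtain $f$. Label fresh Gaussian points by $f$, and apply Theorem 1.1 with accuracy $\varepsilon'=\varepsilon/(10V)$. Absolute loss increases by at most $\varepsilon'$. The squared loss of $f$ is at most $V^2+1\le2V^2$, since constants are Lipschitz. So squared loss increases by at most $2\sqrt2\,V\varepsilon'+\varepsilon'^2\le\varepsilon/2$. ∎

*Proof of Corollary 1.3.* Let $c:\mathbb R^d\to\{\pm1\}$ be the classifier, and set
$$f(x)=c(x)\min\big\{r,\ \operatorname{dist}(x,\{c\ne c(x)\})\big\}.$$
This function is 1-Lipschitz on each class. If $c(x)\ne c(x')$, the open balls of radii $|f(x)|$ and $|f(x')|$ around these points lie in different classes, so $|f(x)|+|f(x')|\le|x-x'|$. Thus $f$ is 1-Lipschitz on $\mathbb R^d$.

We have $yf(x)=r$ with probability at least $1-\mathrm{opt}$. Apply Theorem 1.1 with accuracy $\varepsilon^2$. By Markov's inequality, $|H-f|\le\varepsilon$ outside a set of measure $\varepsilon^2$. ∎

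## Appendix B. Why mixed-norm networks are large

*Proof of Proposition 1.4.* Let the first matrix $W$ have $n_0$ rows. The later layers are 1-Lipschitz in $\ell_\infty$, so $|H((1+t)x)-H(x)|\le|t|\,\|Wx\|_\infty$. Hence $\langle\nabla H(x),x\rangle\le\|Wx\|_\infty$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E\big[H(x)(|x|^2-d)\big]=\mathbb E\langle\nabla H(x),x\rangle\le\mathbb E\|Wx\|_\infty\le\sqrt{2\log(2n_0)}.$$
For $f(x)=|x|$, the same identity gives
$$\mathbb E[f(x)(|x|^2-d)]=\mathbb E|x|\ge\sqrt{d-1}\ge\sqrt{d/2}.$$
The function $|x|^2-d$ has $L_2$ norm $\sqrt{2d}$. If $\|H-f\|_2\le1/4$, then Cauchy–Schwarz gives
$$\sqrt{2\log(2n_0)}\ge\sqrt{d/2}-\sqrt{2d}/4=\sqrt{d/8}.$$
Therefore $n_0\ge e^{d/16}/2$. ∎

## References

- [Agl90] J. Agler. On the representation of certain holomorphic functions defined on a polydisc. *Operator Theory: Advances and Applications* 48, 1990.
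- [ALG19] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML 2019.
- [BG99] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- [BJY24] A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
- [BY23] A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. Preprint, 2023.
- [CBG+17] M. Cissé, P. Bojanowski, E. Grave, Y. Dauphin, N. Usunier. Parseval networks: improving robustness to adversarial examples. ICML 2017.
- [CLRS13] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. FOCS 2013.
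- [FRH+19] M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS 2019.
- [GKL26] A. González-Sanz, L. Kunkel, S. Langer. Approximation and estimation with Lipschitz-constrained GroupSort2 networks. arXiv:2611.39763.
- [Gou26] A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
- [Hru20] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 2020.
- [LMV26] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700.
- [MFS25] D. Murari, T. Furuya, C.-B. Schönlieb. Approximation theory for 1-Lipschitz ResNets. NeurIPS 2025.
- [MFS26] D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
- [MKKY18] T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR 2018.
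- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [RWM20] M. Revay, R. Wang, I. Manchester. Lipschitz bounded equilibrium networks. Preprint, 2020.
- [SA90] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
- [TSB21] U. Tanielian, M. Sangnier, G. Biau. Approximating Lipschitz continuous functions with GroupSort neural networks. AISTATS 2021.
- [VS18] A. Virmaux, K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. NeurIPS 2018.
- [Wan97] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.
- [Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
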